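# Nearly Optimal Regret for Delayed Bandit Convex Optimization with Short Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization (BCO) with delayed feedback when a loss value returns without its time stamp and carries only one of $L$ labels, chosen by the player when it acted. Write $n$ for the dimension, $T$ for the horizon, and $d$ for the maximum delay. With time stamps, Wan et al. (2024) obtained $O(\sqrt nT^{3/4}+\sqrt{dT})$ regret, in which the costs of bandit feedback and delay are decoupled. We ask how many labels this decoupling needs. For every $L\ge2$, we give an efficient algorithm with regret $O(\sqrt nT^{3/4}+\sqrt{(1+n/L)dT})$, and prove that the delay term is optimal up to a factor of $\log T$. Thus one bit already makes the cost of delay additive, and $\log_2n$ bits recover the time-stamped bound for every $d$. For $L=1$, we prove that the cost of delay is multiplicative. These results determine the minimax regret up to logarithmic factors, for all $L$ and $d$, when $n^2\lesssim T\le n^{10/3}$. We also obtain a nearly tight delay term for strongly convex functions. Finally, we show that $\log_2\log_2T+O(1)$ bits suffice to handle unknown, unbounded delays with regret governed by the average delay.

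## 1 Introduction

BCO with delayed feedback is a game of $T$ rounds on a convex set $\mathcal K\subseteq\mathbb R^n$. In round $t$, a player picks $x_t\in\mathcal K$ and pays $f_t(x_t)$ for an unknown convex function $f_t$. This number is its only observation of $f_t$, and it arrives at the end of round $t+d_t-1$. Performance is measured by

$$\mathrm{Reg}(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

Let $d$ and $\bar d$ be the maximum and the average of the delays. The early bounds of Héliou et al. (2020) and Bistritz et al. (2022) contain a term in which the variance of the gradient estimator amplifies the delay. Wan et al. (2024) removed this interaction with delayed follow-the-bandit-leader (D-FTBL), whose regret is $O(\sqrt nT^{3/4}+\sqrt{dT})$. In particular, delays up to $n\sqrt T$ do not change its rate. Ryabchenko et al. (2026a) later replaced $d$ by $\bar d$.

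These algorithms need to know which round each value came from. D-FTBL perturbs round $t$ in a fresh direction $u_t$, and multiplies $f_t(x_t)$ by that same direction when the value arrives. Its improvement comes from cancellation among many such products. Yet in online advertising, a standard motivation for delays, this matching may be deliberately prevented. Private Click Measurement, for example, delays each report and identifies its source by only eight bits (Wilander, 2021). This raises a natural question: *how much of the time stamp is needed to decouple delay from bandit feedback?*

To make the question precise, we let the player attach one of $L$ labels to each action, and return the value with that label alone. Taking $L=d$ restores the time stamp, through the label $t\bmod d$. Taking $L=1$ removes it entirely. We obtain the following rates.

| Labels | Regret | Delays that leave the rate unchanged |
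|---|---|---|
| $L=1$ | $\sqrt n\,d^{1/4}T^{3/4}$ | $d=O(1)$ |
| $2\le L\le n$ | $\sqrt nT^{3/4}+\sqrt{ndT/L}$ | $d=O(L\sqrt T)$ |
| $L\ge n$ | $\sqrt nT^{3/4}+\sqrt{dT}$ | $d=O(n\sqrt T)$ |

After capping at $T$, the delay terms in the last two rows are optimal up to a factor of $\log T$ for all parameters. All three complete rates are optimal up to logarithmic factors when $n^2\lesssim T\le n^{10/3}$, a range in which $\sqrt nT^{3/4}$ is the non-delayed minimax rate (Rajaraman and Han, 2026). So the number of labels needed to recover the bound of D-FTBL never exceeds the dimension, however long the delays are.

Our algorithm uses the label to name a direction in a small random codebook, which is refreshed over time. It relies on two facts.

- If the codebook is closed under negation, the common level of the losses cancels, even though many rounds reuse each direction.
- The player need not know which codebook produced an arriving value. It can decode with the sum of all candidates, because the wrong ones contribute zero in expectation.

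Furthermore, for strongly convex functions the delay term becomes $O((1+n/L)d\log T)$, which is again optimal up to logarithmic factors. Arranging the codebooks along a binary tree removes the need for any bound on the delays and replaces $d$ by $\bar d$.

The difficulty in the lower bounds is that the player sees every value separately, with unlimited precision. It therefore learns a whole empirical distribution for each label. We construct bounded noise under which this distribution carries only $O(\log^2T)$ bits. For $L=1$, we go further and simulate $d$ rounds of feedback from polylogarithmically many noisy evaluations.

## 2 Related work

We discuss results that assume time stamps first, and then results that restrict the identification of feedback.

### 2.1 BCO with and without delays

The one-point gradient method of Flaxman et al. (2005) has regret $O(\sqrt nT^{3/4})$. Rajaraman and Han (2026) proved that this is optimal on the Euclidean ball for $n^2\lesssim T\lesssim n^{10/3}$. For long horizons, the $\widetilde O(n^{3/2}\sqrt T)$ bound of Bakhtiari et al. (2026) is better. Smaller variance is possible when the same function can be evaluated several times (Duchi et al., 2015; Shamir, 2017). We evaluate each function once, but our variance calculation borrows Shamir's use of concentration on the sphere.

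Weinberger and Ordentlich (2002) and Joulani et al. (2013) handle delays by running several copies of a non-delayed algorithm. For the one-point method, this gives $O(\sqrt n\,d^{1/4}T^{3/4})$. Our update is built on the two additive results mentioned above. Blocking and the comparison with an undelayed leader come from Wan et al. (2024). Proximal regularization adapted to the number of pending rounds follows Ryabchenko et al. (2026a).

### 2.2 Feedback without time stamps

Li et al. (2019) and Wan et al. (2022) dispense with time stamps in BCO by querying each function at $n+1$ points. Bistritz et al. (2022) remark that it is unclear whether the one-point method can work without time stamps under unbounded delays.

With aggregated anonymous feedback (Pike-Burke et al., 2018; Cesa-Bianchi et al., 2022), the player sees only sums of losses. The latter paper shows that delay is then multiplicative for adversarial multi-armed bandits. Our upper bound for $L=1$ uses the same idea of holding an action fixed, but lower bounds for sums do not apply to a player who sees individual values. Capacity constraints (Ryabchenko et al., 2026b; Xiang et al., 2026) limit how many pending rounds can be tracked, while each tracked round keeps its identity. We know of no earlier tradeoff between regret and label size.

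Our lower bounds use several ideas from elsewhere. That shuffling leaves only logarithmically many bits is familiar from noisy permutation channels (Makur, 2020). The bound on the Fisher information of a short message is due to Barnes et al. (2020), and Acharya et al. (2021) prove related bounds for optimization with quantized gradients. Our simulation uses decoy values, as in the shuffle model of privacy (Balle et al., 2019), and a simple Bernoulli factory (Keane and O'Brien, 1994).

## 3 Main results

We specify the model, describe the algorithm, and then state the upper and lower bounds.

### 3.1 Preliminaries

In round $t$, the player selects $x_t\in\mathcal K$ and a label $c_t$ from a set of size $L$. Let $\rho_t=t+d_t-1$, where $d_t\ge1$. At the end of round $t$, the player receives the multiset

$$\{(c_s,f_s(x_s)):\rho_s=t\}.$$

Feedback arriving at the end of round $T$ or later affects no action, so we may assume $\rho_t\le T$. Throughout, $n\ge2$, norms are Euclidean, and $\mathcal B^n$ and $\mathcal S^n$ are the unit ball and unit sphere of $\mathbb R^n$. We keep the assumptions of Wan et al. (2024).

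**Assumption 1.** The set $\mathcal K$ is closed and convex, and $r\mathcal B^n\subseteq\mathcal K\subseteq R\mathcal B^n$.

**Assumption 2.** Each $f_t$ is convex and $G$-Lipschitz on $\mathcal K$, and $|f_t|\le M$ there.

**Assumption 3.** The functions and delays are fixed before the game starts.

For $0<\delta\le r$, put $\mathcal K_\delta=(1-\delta/r)\mathcal K$, so that $\mathcal K_\delta+\delta\mathcal B^n\subseteq\mathcal K$. Define $\hat f(y)=\mathbb E_{u\sim\mathcal B^n}f(y+\delta u)$.

**Lemma 1** (Flaxman et al., 2005; Hazan, 2016). *Let $f$ be $G$-Lipschitz and $\alpha$-strongly convex on $\mathcal K$, where $\alpha\ge0$. On $\mathcal K_\delta$, the function $\hat f$ is $\alpha$-strongly convex, $f\le\hat f\le f+\delta G$, and*

$$\nabla\hat f(y)=\mathbb E_{u\sim\mathcal S^n}\Big[\frac n\delta f(y+\delta u)u\Big],\qquad\|\nabla\hat f(y)\|\le G.$$

### 3.2 Our algorithm

A fixed assignment of directions to labels cannot explore all of $\mathbb R^n$ when $L<n$. The meaning of a label must therefore change over time, and it may change while a value is in transit.

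We handle this with a *code*. It consists of a label set $\mathcal C$, random encoders $\phi_t:\mathcal C\to\mathcal B^n$, random decoders $\psi_t:\mathcal C\to\mathbb R^n$, and a rule saying when a decoded estimate is released for use. A value is encoded at the time of the action and decoded at the time of arrival. Hence round $t$ produces the estimate

$$g_t=\frac n\delta f_t\big(y_t+\delta\phi_t(c_t)\big)\,\psi_{\rho_t}(c_t),\tag{1}$$

where $y_t\in\mathcal K_\delta$ is the unperturbed action. The player can compute (1) without knowing $t$.

Let $\mathcal U_t$ be the set of rounds $s<t$ whose estimates have not been released when round $t$ starts. The player does not know this set, but obtains its size by counting. Each code comes with two constants $S$ and $\Gamma$.

**Algorithm 1: Labeled follow-the-bandit-leader**

*Input:* a code, $\delta\in(0,r]$, and a strong convexity parameter $\alpha\ge0$. Set $y_1=0$, $\bar g=0$ and $\mu_0=0$. For $t=1,\dots,T$:

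1. Let $w_t=S^2+\Gamma^2|\mathcal U_t|$. Set $\mu_t=\sqrt{w_1+\dots+w_t}/R$ if $\alpha=0$, and $\mu_t=\alpha t$ otherwise.
2. Draw $c_t$ uniformly from $\mathcal C$, and play $x_t=y_t+\delta\phi_t(c_t)$ with label $c_t$.
3. For each arriving pair $(c,z)$, form the estimate $(n/\delta)z\,\psi_t(c)$.
4. Add to $\bar g$ all estimates that the code releases in this round.
5. Set $y_{t+1}=\arg\min_{x\in\mathcal K_\delta}\big\{\langle\bar g,x\rangle+\sum_{i=1}^t\frac{\mu_i-\mu_{i-1}}2\|x-y_i\|^2\big\}$.

A *codebook of size $k$* is a map $V$ on $\{\pm1,\dots,\pm k\}$ with $V(\pm i)=\pm v_i$, where $v_1,\dots,v_k$ are independent and uniform on $\mathcal S^n$. All codebooks below are independent.

**The block code.** Suppose that a bound $d$ on the delays is known and that $L\ge2$. Let $k=\lfloor L/2\rfloor$ and $\mathcal C=\{\pm1,\dots,\pm k\}$. Split time into blocks of $d$ rounds, and draw codebooks $V_0,V_1,\dots$ of size $k$. For $t$ in block $m$, set

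$$\phi_t=V_m,\qquad\psi_t=V_{m-1}+V_m.$$

Estimates formed during block $m$ are released at the end of block $m+1$. The constants are $S=2nM/\delta$ and $\Gamma^2=(1+12n/L)G^2$. For $L=1$, we use the same code with $k=1$, $\mathcal C=\{1\}$ and $\Gamma=S$.

**The tree code.** With unbounded delays, an arriving value could belong to any earlier block. We therefore reserve separate labels for each dyadic time scale. At each scale, we encode during even intervals and decode during odd ones.

Let $H=\lceil\log_2(2T)\rceil$, suppose that $L\ge2H$, and put $k=\lfloor L/(2H)\rfloor$. Labels are pairs $(j,c)$ with $0\le j<H$ and $c\in\{\pm1,\dots,\pm k\}$. Draw a codebook $V_{j,p}$ of size $k$ for each level $j$ and each even $p\ge0$. With

$$p_j(t)=\lfloor(2t-2)/2^j\rfloor,\qquad q_j(t)=\lfloor(2t-1)/2^j\rfloor,$$

define

$$\phi_t(j,c)=\begin{cases}V_{j,p_j(t)}(c)&p_j(t)\text{ even},\\0&\text{otherwise},\end{cases}\qquad\psi_t(j,c)=\begin{cases}H\,V_{j,q_j(t)-1}(c)&q_j(t)\text{ odd},\\0&\text{otherwise}.\end{cases}$$

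Estimates are released immediately. The constants are $S=HnM/\delta$ and $\Gamma^2=(1+8nH^2/L)G^2$.

With either code, Step 5 is one Euclidean projection computed from running sums. The algorithm stores $O(nL)$ numbers and keeps no record of individual pending rounds.

### 3.3 Theoretical guarantees

We begin with bounded delays. Write $E_\delta=(2+R/r)\delta GT$ for the cost of exploration.

**Theorem 1.** *Under Assumptions 1–3, suppose that all delays are at most $d$, and run Algorithm 1 with the block code.*

*(a) If $L\ge2$ and $\alpha=0$, then*

$$\mathbb E[\mathrm{Reg}(T)]\le\frac{10nMR\sqrt T}\delta+5GR\sqrt{3\Big(1+\frac{12n}L\Big)dT}+E_\delta.$$

*(b) If $L\ge2$ and the functions are $\alpha$-strongly convex with $\alpha>0$, then*

$$\mathbb E[\mathrm{Reg}(T)]\le\frac{3(1+\ln T)}{2\alpha}\left(\frac{4n^2M^2}{\delta^2}+3\Big(1+\frac{12n}L\Big)dG^2\right)+E_\delta.$$

*(c) If $L=1$ and $\alpha=0$, then $\mathbb E[\mathrm{Reg}(T)]\le10nMR\sqrt{3dT}/\delta+E_\delta$.*

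**Remark.** Treat $G,M,R,r,\alpha$ as constants. In the three cases, take $\delta/r$ equal to $(n^2/T)^{1/4}$, $(n^2\ln T/T)^{1/3}$ and $(n^2d/T)^{1/4}$, respectively. The bounds become

$$O\Big(\sqrt nT^{3/4}+\sqrt{(1+n/L)dT}\Big),\quad O\Big((nT)^{2/3}\log^{1/3}T+(1+n/L)d\log T\Big),\quad O\big(\sqrt n\,d^{1/4}T^{3/4}\big).$$

If the prescribed $\delta$ exceeds $r$, the corresponding rate is at least $T$ and holds trivially. At $L=n$, the first two rates are those that Wan et al. (2024) obtain with time stamps.

The next result uses no information about the delays.

**Theorem 2.** *Under Assumptions 1–3, if $L\ge2H$, Algorithm 1 with the tree code and $\alpha=0$ satisfies, for every delay sequence,*

$$\mathbb E[\mathrm{Reg}(T)]\le\frac{5HnMR\sqrt T}\delta+5GR\sqrt{\Big(1+\frac{8nH^2}L\Big)\bar dT}+E_\delta.$$

**Remark.** Taking $\delta=r\sqrt{nH}\,T^{-1/4}$ gives

$$O\Big(\sqrt{n\log T}\,T^{3/4}+\sqrt{(1+n\log^2T/L)\bar dT}\Big).$$

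The condition on $L$ asks for only $\log_2\log_2T+O(1)$ bits. With $L=nH^2$, the delay term equals the $O(\sqrt{\bar dT})$ of Ryabchenko et al. (2026a), and the other term is larger than theirs by a factor of $\sqrt{\log T}$.

We now turn to lower bounds. Let $\mathfrak R_L(T,d)$ be the minimax expected regret with $L$ labels and delays at most $d$, for $\mathcal K=\mathcal B^n$, $G=1$ and $M=2$. The player may be randomized, may choose labels adaptively, and has unlimited memory and computation. Below, $c>0$ denotes a universal constant, $T$ exceeds a universal constant, and $1\le d\le T$.

**Theorem 3.** *Let $\Lambda=1+n/(L\ln^2T)$. For every $L\ge1$,*

$$\mathfrak R_L(T,d)\ge c\min\{T,\sqrt{\Lambda dT}\}.$$

*If the functions are also required to be $\alpha$-strongly convex, where $0<\alpha\le1/16$, the minimax regret is at least $c\min\{\alpha T,\Lambda d/\alpha\}$.*

**Remark.** Thus the delay terms in Theorem 1(a) and (b) are optimal up to logarithmic factors whenever they are below $T$. The same holds for Theorem 2, since delays bounded by $d$ have average at most $d$.

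For $L=1$, a stronger statement holds. Let $\mathfrak S(N)$ be the minimax value of $\mathbb E\sum_{t=1}^N(f(x_t)-\min f)$ in non-delayed stochastic BCO. Here $f$ is a fixed unknown $1$-Lipschitz convex function on $\mathcal B^n$, observed with independent standard Gaussian noise.

**Theorem 4.** *For every $L$, we have $\mathfrak R_L(T,d)\ge c(\mathfrak S(T)-3)/\ln T$. For $L=1$, moreover,*

$$\mathfrak R_1(T,d)\ge\frac{c\,d}{\ln^9T}\Big(\mathfrak S(\lfloor T/d\rfloor)-3\Big).$$

Rajaraman and Han (2026, Theorem 2) prove that, for a universal constant $C$, which we take to be an integer,

$$\mathfrak S(N)\ge c\min\{\sqrt nN^{3/4},\,n^{4/3}\sqrt N\}\qquad\text{for }n\ge C,\ N\ge Cn^2.\tag{2}$$

This completes the tradeoff.

**Corollary 1.** *If $n\ge C$ and $Cn^2\le T\le n^{10/3}$, then for all $1\le d\le T$, up to factors polylogarithmic in $T$,*

$$\mathfrak R_L(T,d)\asymp\begin{cases}\min\{T,\ \sqrt n\,d^{1/4}T^{3/4}\}&L=1,\\[2pt]\min\{T,\ \sqrt nT^{3/4}+\sqrt{(1+n/L)dT}\}&L\ge2.\end{cases}$$

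*Proof.* Combine Theorems 1, 3 and 4 with (2). If $L=1$ and $d>T/(Cn^2)$, apply Theorem 4 with the smaller delay bound $\lfloor T/(Cn^2)\rfloor$. ∎

**Remark.** For $T=n^3$ and $d=n$, the regret without labels is $\widetilde\Omega(T)$. A single bit reduces it to $O(T^{11/12})$, the optimal rate with no delay at all. A truncated counter would not achieve this. If $c_t=t\bmod L$ with $L\le d$, the adversary can play the unlabeled game on one residue class and use zero losses elsewhere. This forces regret at least $\mathfrak R_1(\lfloor T/L\rfloor,\lfloor d/L\rfloor)$.

## 4 Analysis

This section proves the matching pair, Theorems 1 and 3. The lemmas and the other two theorems are proved in the appendix.

### 4.1 Proof of Theorem 1

Let $\mathcal G_t$ be generated by all codebooks and the labels $c_1,\dots,c_t$. Since the delays are fixed, $y_t$ is $\mathcal G_{t-1}$-measurable and $g_t$ is $\mathcal G_t$-measurable. Define $h_t=\mathbb E[g_t\mid\mathcal G_{t-1}]$, which is the average of (1) over the label. The first lemma shows that the delay multiplies only the second moment of $h_t$, which can be much smaller than that of $g_t$.

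**Lemma 2.** *Suppose that the functions are $\alpha$-strongly convex with $\alpha\ge0$, and that for all $t$,*

$$\|g_t\|\le S,\qquad\mathbb E[h_t\mid y_t]=\nabla\hat f_t(y_t),\qquad\mathbb E\|h_t\|^2\le\Gamma^2.\tag{3}$$

*Then Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Reg}(T)]\le E_\delta+\begin{cases}5R\sqrt{\sum_{t=1}^Tw_t}&\alpha=0,\\[2pt]\frac3{2\alpha}\sum_{t=1}^Tw_t/t&\alpha>0.\end{cases}$$

The second lemma describes decoding with the right codebook and with a wrong one. Its variance bound does not involve $\delta$.

**Lemma 3.** *Fix $y\in\mathcal K_\delta$ and a $G$-Lipschitz convex function $f$ on $\mathcal K$. Let $V,V'$ be independent codebooks of size $k$. For $W\in\{V,V'\}$, put*

$$\Phi(W)=\frac n{2k\delta}\sum_{c\in\{\pm1,\dots,\pm k\}}f(y+\delta V(c))\,W(c).$$

*Then $\mathbb E\Phi(V)=\nabla\hat f(y)$ and $\mathbb E[\Phi(V')\mid V]=0$. In both cases, $\mathbb E\|\Phi(W)-\mathbb E\Phi(W)\|^2\le2nG^2/k$.*

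We verify (3) for the block code. The bound $\|g_t\|\le2nM/\delta$ is immediate.

Let $t$ belong to block $m$. The estimates released before round $t$ were formed in blocks up to $m-2$. By induction, $y_t$ depends only on earlier labels and on codebooks of index at most $m-2$. It is therefore independent of $(V_{m-1},V_m,V_{m+1})$.

The value of round $t$ arrives in block $m$ or $m+1$. In either case,

$$\psi_{\rho_t}=V_m+V',$$

where $V'$ is $V_{m-1}$ or $V_{m+1}$, and the choice is determined by the fixed delay.

If $L\ge2$, then $h_t=\Phi(V_m)+\Phi(V')$, with $f=f_t$ and $y=y_t$. By Lemma 3, its mean given $y_t$ is $\nabla\hat f_t(y_t)$, and its two terms are conditionally uncorrelated. Since $k\ge L/3$,

$$\mathbb E\|h_t\|^2\le G^2+\frac{4nG^2}k\le\Big(1+\frac{12n}L\Big)G^2.$$

If $L=1$, then $h_t=g_t=(n/\delta)f_t(y_t+\delta V_m(1))(V_m(1)+V'(1))$. The vector $V'(1)$ is centered and independent of $(y_t,V_m)$. Lemma 1 thus gives (3) with $\Gamma=S$.

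Finally, all rounds in blocks up to $m-3$ have been released before round $t$, so $|\mathcal U_t|\le3d-1$. Substituting $w_t\le S^2+(3d-1)\Gamma^2$ into Lemma 2 proves all three parts. ∎

### 4.2 Proof of Theorem 3

Let $J=\lceil40\ln T\rceil$, and let $\xi$ have density proportional to $(1-z^2)^J$ on $[-1,1]$. Small translates of this noise are almost exactly mixtures of a few fixed distributions.

**Lemma 4.** *There are distributions $Q_0,\dots,Q_{2J}$ on $[-3/4,3/4]$, and distributions $\nu_a$ on $\{0,\dots,2J\}$ for $|a|\le1/4$, with the following properties.*

*(a) The law of $a+\xi$ is within total variation distance $T^{-10}$ of $\sum_j\nu_a(j)Q_j$.*

*(b) There is a randomized procedure, not depending on $a$, that takes $6J^2$ independent $[-1,1]$-valued inputs. If $|a|\le1/(8J)$ and each input has mean $8Ja$, the law of its output is within total variation distance $T^{-10}$ of $\nu_a$.*

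We call a sample from $\nu_a$ a *type*. Only part (a) is needed in this proof.

**The instance.** Fix $0<\epsilon\le1/2$. Draw $\vartheta\in[-1,1]^n$ with density $\prod_i\cos^2(\pi\vartheta_i/2)$, and put $\theta=\vartheta/\sqrt n\in\mathcal B^n$. Split time into blocks of length $d$, the last possibly shorter, and deliver all values of a block at its end.

For each block $m$, independently given $\vartheta$, draw $b_m\in\{\pm1\}^n$ with independent coordinates and mean $\epsilon\vartheta$. For $t$ in block $m$, set

$$f_t(x)=a_m(x)+\xi_t,\qquad a_m(x)=\frac18\left(\frac\epsilon2\|x\|^2-\frac{\langle b_m,x\rangle}{\sqrt n}\right),$$

where the $\xi_t$ are independent copies of $\xi$. Then $|a_m|\le1/4$, and $f_t$ is $1$-Lipschitz, bounded by $2$, and $(\epsilon/8)$-strongly convex. Given $\vartheta$, the action $x_t$ is independent of $b_m$. Comparing with $\theta$ therefore gives

$$\mathbb E[\mathrm{Reg}(T)]\ge\frac\epsilon{16}\sum_{t=1}^T\mathbb E\|x_t-\theta\|^2.\tag{4}$$

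**Reduction to counts.** Consider a modified game in which the value of round $t$ is produced by drawing a type $j\sim\nu_{a_m(x_t)}$ and then a sample from $Q_j$. By Lemma 4(a), the laws of $(\vartheta,x_1,\dots,x_T)$ in the two games are within total variation distance $T^{-9}$.

Let $Y_m(c,j)$ count the rounds of block $m$ with label $c$ and type $j$. The table $Y_m$ takes at most $(d+1)^{L(2J+1)}$ values. For each $(m,c,j)$, draw in advance an independent sequence of samples from $Q_j$. Because feedback is a multiset, its law is unchanged if we return the first $Y_m(c,j)$ members of that sequence with label $c$.

Condition on these sequences and on the player's randomness, all of which are independent of $\vartheta$. The actions and labels of block $m$ are then functions of $Y_1,\dots,Y_{m-1}$. Given those tables, $Y_m$ is obtained from $b_m$ through a random map that does not depend on $\vartheta$.

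**Information in one block.** We follow the argument of Barnes et al. (2020). Fix $\vartheta$ and the earlier tables. The score $\zeta$ of $b_m$ with respect to $\vartheta$ has coordinates

$$\zeta_i=\frac{\epsilon b_{m,i}}{1+\epsilon\vartheta_ib_{m,i}}.$$

They are independent, centered, and bounded in absolute value by $2\epsilon$. Hoeffding's lemma gives $\mathbb Ee^{\langle\lambda,\zeta\rangle}\le e^{2\epsilon^2\|\lambda\|^2}$ for all $\lambda\in\mathbb R^n$.

The score of $Y_m$ at $y$ is $\bar\zeta(y)=\mathbb E[\zeta\mid Y_m=y]$. By Jensen's inequality,

$$\Pr(Y_m=y)\,e^{\langle\lambda,\bar\zeta(y)\rangle}\le e^{2\epsilon^2\|\lambda\|^2}.$$

Taking $\lambda=\bar\zeta(y)/(4\epsilon^2)$ yields $\|\bar\zeta(y)\|^2\le8\epsilon^2\ln(1/\Pr(Y_m=y))$. Averaging over $y$ bounds $\mathbb E\|\bar\zeta(Y_m)\|^2$ by $8\epsilon^2$ times the entropy of $Y_m$. Also, $\mathbb E\|\bar\zeta(Y_m)\|^2\le\mathbb E\|\zeta\|^2\le4\epsilon^2n$. The conditional Fisher information of $Y_m$ thus has trace at most $8\epsilon^2I$, where

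$$I=\min\{n,\ L(2J+1)\ln(d+1)\}.$$

Conditional scores are martingale differences, so the trace for the first $m$ tables is at most $8m\epsilon^2I$.

**Conclusion.** The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error in estimating $\vartheta$ is at least $n^2/(F+F_0)$. Here $F$ is the average trace of the Fisher information of the data, and $F_0=\pi^2n$ is that of our prior. It applies because the prior vanishes on the boundary and the likelihoods are polynomials on a fixed finite support.

If $t\le d\lceil n/(\epsilon^2I)\rceil$, at most $n/(\epsilon^2I)$ blocks have been completed, so $F\le8n$. Applying the inequality to the estimator $\sqrt n\,x_t$ gives

$$\mathbb E\|x_t-\theta\|^2\ge\frac1{8+\pi^2}\ge\frac1{18}$$

in the modified game. In the original game, this expectation is at least $1/18-4T^{-9}\ge1/20$. By (4),

$$\mathbb E[\mathrm{Reg}(T)]\ge\frac1{320}\min\Big\{\epsilon T,\ \frac{nd}{\epsilon I}\Big\}.$$

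The instance is drawn independently of the player, so some fixed realization attains this bound. Finally, $n/I\ge c\Lambda$. The choice $\epsilon=\min\{1/2,\sqrt{nd/(IT)}\}$ proves the first claim, and $\epsilon=8\alpha$ proves the second. ∎

## 5 Conclusion and future work

We have quantified how the decoupling of delay and bandit feedback depends on identifying the feedback. Without labels, the cost of delay is multiplicative. With $L\ge2$ labels, it is an additive term of order $\sqrt{(1+n/L)dT}$, and this term cannot be improved by more than a logarithmic factor.

Three questions remain open. We do not know whether the logarithmic gaps reflect a real advantage of seeing individual values. Our guarantee in terms of the average delay does not cover $2\le L<2\lceil\log_2(2T)\rceil$. Finally, $\sqrt nT^{3/4}$ is not the optimal non-delayed rate for very long horizons, and we do not know whether our delay term can be combined with a leading term of $\widetilde O(n^{3/2}\sqrt T)$.

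## References

- J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? *NeurIPS*, 2021.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- I. Bistritz, Z. Zhou, X. Chen, N. Bambos, J. Blanchet. No weighted-regret learning in adversarial bandits with delays. *JMLR*, 2022.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, C. Gentile, Y. Mansour. Nonstochastic bandits with composite anonymous feedback. *JMLR*, 2022.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.
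- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- E. Hazan. Introduction to online convex optimization. *Found. Trends Optim.*, 2016.
- A. Héliou, P. Mertikopoulos, Z. Zhou. Gradient-free online learning in continuous games with delayed rewards. *ICML*, 2020.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- M. Keane, G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.
- B. Li, T. Chen, G. Giannakis. Bandit online learning with unknown delays. *AISTATS*, 2019.
- A. Makur. Coding theorems for noisy permutation channels. *IEEE Trans. Inf. Theory*, 2020.
- C. Pike-Burke, S. Agrawal, C. Szepesvári, S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. *ICML*, 2018.
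- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- A. Ryabchenko, I. Attias, D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026a.
- A. Ryabchenko, I. Attias, D. Roy. Capacity-constrained online convex optimization with delayed feedback. arXiv:2606.11711, 2026b.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
- Y. Wan, W.-W. Tu, L. Zhang. Online strongly convex optimization with unknown delays. *Machine Learning*, 2022.
- Y. Wan, C. Yao, M. Song, L. Zhang. Improved regret for bandit convex optimization with delayed feedback. arXiv:2402.09152, 2024.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.
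- J. Wilander. Introducing Private Click Measurement, PCM. WebKit blog, 2021.
- A. Xiang, Y. Yang, Y. Shen. Beyond peak backlog: conditional energy and temporal geometry in capacity-constrained delayed bandit optimization. arXiv:2608.16216, 2026.

## A Proof of Lemmas 2 and 3

**Lemma 2.** Let $x^*$ be a best fixed action, and put $u=(1-\delta/r)x^*$. The sets $\mathcal U_t$ and the weights $\lambda_t=\mu_t-\mu_{t-1}\ge\alpha$ are deterministic. Define

$$\ell_t(x)=\langle g_t,x\rangle+\frac{\lambda_t}2\|x-y_t\|^2,\qquad F_t=\sum_{i\le t}\ell_i.$$

Over $\mathcal K_\delta$, let $z_t$ minimize $F_t$, and let $z_t'$ minimize $F_t-\langle g_t,\cdot\rangle$. Adding a quadratic centered at a minimizer does not move that minimizer. Hence $y_t$ minimizes $F_t-\langle g_t+\sum_{s\in\mathcal U_t}g_s,\cdot\rangle$.

All three objectives have quadratic part $\frac{\mu_t}2\|x\|^2$, so their minimizers are Euclidean projections. By nonexpansiveness,

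$$\|z_t'-z_t\|\le\frac S{\mu_t},\qquad\|y_t-z_t'\|\le\frac1{\mu_t}\Big\|\sum_{s\in\mathcal U_t}g_s\Big\|.$$

The vectors $g_s-h_s$ are martingale differences with second moments at most $S^2$. The triangle inequality in $L^2$ therefore gives

$$\Big(\mathbb E\Big\|\sum_{s\in\mathcal U_t}g_s\Big\|^2\Big)^{1/2}\le\Gamma|\mathcal U_t|+S\sqrt{|\mathcal U_t|}.$$

Both $y_t$ and $z_t'$ are $\mathcal G_{t-1}$-measurable. Thus, by Cauchy–Schwarz,

$$\begin{aligned}\mathbb E\langle g_t,y_t-z_t\rangle&=\mathbb E\langle h_t,y_t-z_t'\rangle+\mathbb E\langle g_t,z_t'-z_t\rangle\\&\le\frac{\Gamma^2|\mathcal U_t|+\Gamma S\sqrt{|\mathcal U_t|}+S^2}{\mu_t}\le\frac{3w_t}{2\mu_t}.\end{aligned}\tag{5}$$

The be-the-leader inequality $\sum_t\ell_t(z_t)\le\sum_t\ell_t(u)$, which follows by induction on $T$, implies

$$\sum_t\langle g_t,z_t-u\rangle\le\sum_t\frac{\lambda_t}2\|y_t-u\|^2.\tag{6}$$

By (3) and strong convexity,

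$$\mathbb E\langle g_t,y_t-u\rangle=\mathbb E\langle\nabla\hat f_t(y_t),y_t-u\rangle\ge\mathbb E\Big[\hat f_t(y_t)-\hat f_t(u)+\frac\alpha2\|y_t-u\|^2\Big].\tag{7}$$

Lemma 1 and the Lipschitz condition give $f_t(x_t)\le\hat f_t(y_t)+\delta G$ and $\hat f_t(u)\le f_t(x^*)+(1+R/r)\delta G$. Combining these with (5)–(7) and $\|y_t-u\|\le2R$, we obtain

$$\mathbb E[\mathrm{Reg}(T)]\le2R^2(\mu_T-\alpha T)+\frac32\sum_t\frac{w_t}{\mu_t}+E_\delta.$$

For $\alpha>0$, this is the claim. For $\alpha=0$, use $\sum_tw_t/\sqrt{w_1+\dots+w_t}\le2\sqrt{\sum_tw_t}$. ∎

**Lemma 3.** Put $o(v)=\frac12(f(y+\delta v)-f(y-\delta v))$. Pairing opposite labels gives

$$\Phi(W)=\frac n{k\delta}\sum_{i=1}^ko(V(i))\,W(i).$$

The two means follow from Lemma 1 and the symmetry of the sphere. The function $o$ is odd and $\delta G$-Lipschitz. The Poincaré inequality on the unit sphere of $\mathbb R^n$, whose spectral gap is $n-1$, gives $\mathbb E\,o(v)^2\le\delta^2G^2/(n-1)$. The $k$ summands are independent and $\|W(i)\|=1$. Hence the variance is at most $n^2G^2/(k(n-1))\le2nG^2/k$. ∎

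## B Proof of Lemma 4

**(a)** For $0\le z\le1/2$, we have $1-(z+\frac12)^2\le\frac34(1-z^2)$. Integrating the $J$-th powers gives

$$\Pr(|\xi|>1/2)\le(3/4)^J\le e^{-J/4}\le T^{-10}.$$

So conditioning $a+\xi$ to lie in $[-3/4,3/4]$ changes its law by at most $T^{-10}$. The conditional density is proportional to $(1+z-a)^J(1-z+a)^J$. With $v=(4z+3)/6\in[0,1]$,

$$1+z-a=(\tfrac14-a)(1-v)+(\tfrac74-a)v,\qquad1-z+a=(\tfrac74+a)(1-v)+(\tfrac14+a)v.$$

Expanding the $2J$ factors writes this density, up to normalization, as

$$\sum_{\omega\in\{0,1\}^{2J}}C_\omega\Big(\prod_{l=1}^{2J}(1+\gamma_{\omega,l}a)\Big)v^{|\omega|}(1-v)^{2J-|\omega|}.$$

Here $|\omega|$ is the number of ones in $\omega$. The constants satisfy $C_\omega>0$ and $|\gamma_{\omega,l}|\le4$, and do not depend on $a$. All terms are nonnegative.

Let $Q_j$ have density proportional to $v^j(1-v)^{2J-j}$ as a function of $z$. The conditional law is then $\sum_\omega\pi_a(\omega)Q_{|\omega|}$, for probability vectors satisfying

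$$\pi_a(\omega)\propto\pi_0(\omega)\prod_{l=1}^{2J}(1+\gamma_{\omega,l}a).$$

Take $\nu_a$ to be the law of $|\omega|$ under $\pi_a$.

**(b)** In one trial, draw $\omega\sim\pi_0$, take $2J$ fresh inputs $X_1,\dots,X_{2J}$, and accept with probability

$$\frac13\prod_{l=1}^{2J}\Big(1+\frac{\gamma_{\omega,l}X_l}{8J}\Big).$$

Each factor is within $1/(2J)$ of $1$, so this number lies in $[1/12,1]$. By independence, its expectation given $\omega$ is $\frac13\prod_l(1+\gamma_{\omega,l}a)$. An accepted $\omega$ thus has law exactly $\pi_a$.

Run $3J$ trials, and output $|\omega|$ for the first accepted one, or $0$ if there is none. This uses $6J^2$ inputs. All trials fail with probability at most $(11/12)^{3J}\le e^{-J/4}\le T^{-10}$. ∎

## C Proof of Theorem 2

We verify (3) for the tree code. The bound $\|g_t\|\le HnM/\delta$ holds by definition.

**Independence.** We claim that $y_t$ is a function of $c_1,\dots,c_{t-1}$ and the codebooks $V_{j,p}$ with $p<p_j(t)$. This holds for $t=1$.

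For the induction step, consider an estimate $g_s$ with $\rho_s<t$ whose label has level $j$. It is zero unless $q=q_j(\rho_s)$ is odd. In that case it depends on $y_s$, on its label, on the decoding codebook $V_{j,q-1}$, and, if $p_j(s)$ is even, on the encoding codebook $V_{j,p_j(s)}$. We have

$$p_j(s)\le q\le p_j(t),$$

and the first inequality is strict when $p_j(s)$ is even. Both codebooks therefore have index below $p_j(t)$. The induction hypothesis covers $y_s$ and the centers of the regularizer, which proves the claim.

**Mean and variance.** Write $h_t=\sum_{j=0}^{H-1}h_{t,j}$, where

$$h_{t,j}=\frac n{2kH\delta}\sum_cf_t\big(y_t+\delta\phi_t(j,c)\big)\,\psi_{\rho_t}(j,c).$$

If $q_j(\rho_t)$ is even, the decoder vanishes and $h_{t,j}=0$. If $p_j(t)$ is odd, the loss value does not depend on $c$ and the decoder sums to zero over $c$, so again $h_{t,j}=0$.

At every other level, $q_j(\rho_t)-1\ge p_j(t)$. The codebooks involved are thus jointly independent of $y_t$. In the notation of Lemma 3, $h_{t,j}=\Phi(V)$ if $q_j(\rho_t)=p_j(t)+1$, and $h_{t,j}=\Phi(V')$ otherwise.

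The first alternative says that the binary expansions of $2t-2$ and $2\rho_t-1$ agree above position $j$, and have digits $0$ and $1$, respectively, at position $j$. Since $0\le2t-2<2\rho_t-1<2^H$, this happens at exactly one level: the highest position at which they differ. Hence $\mathbb E[h_t\mid y_t]=\nabla\hat f_t(y_t)$.

Different levels are independent given $y_t$, and $k\ge L/(4H)$. Therefore

$$\mathbb E\|h_t\|^2\le G^2+\frac{2HnG^2}k\le\Big(1+\frac{8nH^2}L\Big)G^2.$$

Finally, round $s$ belongs to $\mathcal U_t$ exactly when $s<t\le\rho_s$. So $\sum_t|\mathcal U_t|\le\bar dT$, and $\sum_tw_t\le S^2T+\Gamma^2\bar dT$. Lemma 2 gives the result. ∎

## D Proof of Theorem 4

Let $\mathcal A$ be a player for the delayed game with worst-case expected regret $\mathcal R$. We build a learner for stochastic BCO with an unknown function $f$. Note that $\mathfrak S$ is nondecreasing and that each query incurs regret at most $2$.

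**Normalization.** The learner first queries the origin, and subtracts the answer $f(0)+Z_0$ from all later answers. Put $\tilde f=f-f(0)-Z_0$.

For the analysis, condition each Gaussian noise variable to lie in $[-\sqrt J,\sqrt J]$. This costs at most $e^{-J/2}\le T^{-10}$ in total variation per query, and keeps the noise independent and centered. Fix $Z_0$. Since $1+2\sqrt J\le J$, a query at $x$ now yields a variable

$$(\tilde f(x)+Z)/J\in[-1,1]\quad\text{with mean }\tilde f(x)/J.\tag{8}$$

Under the true noise, the learner clips this variable to $[-1,1]$.

**The first bound.** Run $\mathcal A$ with delay $1$ on the admissible losses $(\tilde f+Z_t)/J$. The first query costs at most $2$, and the conditioning changes the expected regret by at most $2T(T+1)T^{-10}\le1$. Hence

$$\mathfrak S(T)\le3+J\mathcal R.$$

This also proves the second bound when $d<50J^2$. From now on, let $L=1$ and $d\ge50J^2$.

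**An instance with decoys.** Put

$$s=\lfloor d/(50J^2)\rfloor,\qquad A=8Js,\qquad a(x)=\tilde f(x)/(8J^2).$$

Then $|a(x)|\le1/(8J)$, and (8) has mean $8Ja(x)$. Use $\lfloor T/d\rfloor$ independently generated epochs of $d$ rounds, followed by zero losses.

The first $s$ rounds of an epoch are *signal rounds*, with losses $a(\cdot)+\xi_t$. The others are *report rounds*. For each $j\in\{0,\dots,2J\}$, the adversary draws a copy $\xi_j'$ of $\xi$, sets

$$D_j=\lfloor A(1+\xi_j')\rfloor,$$

and draws $D_j$ decoy values from $Q_j$. It lists the signal rounds and the decoys in uniformly random order. The list has at most $s+2A(2J+1)\le d-s$ entries. The $i$-th report round is defined as follows.

- If entry $i$ is a decoy, the loss is the constant function with that value, and its delay is $1$.
- If entry $i$ is a signal round, the value of that round is delivered now. The report round's own loss is zero and is delivered at the end of the epoch.
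- If the list has fewer than $i$ entries, the loss is zero and its delay is $1$.

These losses and delays can be drawn before the game, and all delays are at most $d$. During the signal rounds, the player sees nothing. It then sees the listed values one per round, followed by zeros, with $s$ additional zeros in the last round. Its feedback is therefore determined by the list of values. Only signal rounds contribute regret, so

$$\mathbb E\sum_{t\text{ signal}}\big(f(x_t)-\min f\big)\le8J^2\mathcal R.\tag{9}$$

**Simulating an epoch.** Fix the signal actions $x_1,\dots,x_s$ of an epoch. We generate its list in three steps.

First, by Lemma 4(a), we may produce the signal values from independent types $\tau_i\sim\nu_{a(x_i)}$, at a cost of $sT^{-10}$ in total variation. Let $N_j=|\{i:\tau_i=j\}|$. The list is then a random ordering of independent samples, with $N_j+D_j$ of them from $Q_j$. It suffices to generate the totals

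$$N_j+D_j=\big\lfloor A(1+N_j/A+\xi_j')\big\rfloor.$$

Second, condition on the types. We have $0\le N_j/A\le1/(8J)$. For a uniformly random index $i\in\{1,\dots,s\}$, the indicator $\mathbf 1\{\tau_i=j\}$ has mean

$$N_j/s=8J\cdot N_j/A.$$

By both parts of Lemma 4, we can generate $N_j/A+\xi_j'$ within distance $2T^{-10}$ from $6J^2$ such indicators. Using independent indices throughout generates all the totals jointly, and inspects the types at only $6J^2(2J+1)$ random indices.

Third, a type need not be drawn until it is inspected. To draw $\tau_i$, make $6J^2$ queries at $x_i$ and apply Lemma 4(b) to the variables (8). If an index is inspected again, make the queries again but keep its earlier type.

The learner thus simulates the epoch with exactly

$$P=36J^4(2J+1)$$

queries, each at a uniformly random signal action. It passes the resulting feedback to $\mathcal A$ and proceeds to the next epoch.

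**Comparing the regrets.** Apart from its first query, the learner's expected regret is $P/s$ times the left side of (9), evaluated in the simulation. Summing the errors above over all epochs, including the conditioning of the noise, shows that the simulated and real action sequences are within total variation distance $O(PT)\,T^{-10}$.

The quantity being averaged is at most $2PT$, and $P=O(\ln^5T)$. For $T$ above a universal constant, the two expectations therefore differ by at most $1$. By (9), $s\ge d/(100J^2)$ and $P\le108J^5$,

$$\mathfrak S(\lfloor T/d\rfloor)\le\mathfrak S\big(1+P\lfloor T/d\rfloor\big)\le3+\frac{8J^2P}s\,\mathcal R\le3+\frac{86400\,J^9}d\,\mathcal R.$$

Taking the infimum over $\mathcal A$ completes the proof. ∎
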